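\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{Exact Recovery from Small-Ball Designs Costs Squared Gaussian Width\\
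Times the Logarithm of a Quantile Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small-ball condition on the rows of a random matrix does not imply a
restricted-eigenvalue bound at the Gaussian-width sample size. We determine
what it implies for exact recovery by arbitrary decoders. Let $x$ be a point
of a closed convex set $K\subset\R^p$ whose tangent cone has Gaussian width
$w$. Let $\kappa\ge2$ be the ratio between a uniform upper quantile and a
uniform lower quantile of the row marginals. We construct a decoder that
recovers $x$ exactly from
\[
  O\bigl((1+w^2)\log\kappa\bigr)
\]
measurements. The result covers every small-ball design, requires no moments,
and tolerates bounded noise and a constant fraction of corrupted rows. The
logarithm is necessary. For signals with $w^2\le k$, the minimax sample size
has order $\min\{p,k\log\kappa\}$ whenever $k_0\le k\le\min\{p,\kappa\}$,
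where $k_0$ is a constant. Knowledge of $K$ is also necessary: if $K$ is a
norm ball whose radius is withheld, no bounded number of measurements
suffices, even for isotropic rows and bounded width. The upper bound rests on
a dimension-free quantitative stratification of convex sets, which lets one
finite sample serve at infinitely many scales.
\end{abstract}

\section{Introduction}

Suppose that $x$ lies in a known closed convex set $K\subset\R^p$ and that we
observe $y=Xx$, where $X$ has $n$ independent rows distributed as $Z$. Let
$T_x$ be the closed cone generated by $K-x$, and put
\[
  w_x:=\E\sup_{u\in T_x\cap\Sph^{p-1}}\ip{g}{u},\qquad g\sim N(0,I_p).
\]
For Gaussian rows, the restricted eigenvalue of $X$ on $T_x$ is positive once
$n\gtrsim1+w_x^2$, and $x$ is then the only point of $K$ that fits the data
\cite{gordon,crpw,almt}. Banerjee, Chen, and Sivakumar \cite{bcs} asked
whether this eigenvalue bound survives under the small-ball condition
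\begin{equation}
  \Pp\bigl(\abs{\ip{Z}{v}}\ge\alpha\norm{v}\bigr)\ge\beta
  \qquad\text{for all }v\in\R^p.
  \label{eq:sb}
\end{equation}
Zhao \cite{zhao} and Fu, Xu, Zhang, and Tao \cite{fu} showed that it does
not. In \cite{zhao}, a strongly anisotropic design annihilates a ray of a cone
of bounded width. In \cite{fu}, this happens for an isotropic design whenever
$n\lesssim\sqrt{p/\log p}$.

These examples show that other points of $K$ can fit the data. They leave open
whether a decoder can tell those points from $x$. We therefore ask whether
Gaussian width still governs the number of measurements needed for recovery,
and how much the anisotropy used in \cite{zhao} costs.

The answer involves one further number. Choose $\kappa\ge2$ such that
\begin{equation}
  \Pp\bigl(\abs{\ip{Z}{v}}>\kappa\alpha\norm{v}\bigr)\le\beta/32
  \qquad\text{for all }v\in\R^p.
  \label{eq:ub}
\end{equation}
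Such a \emph{quantile condition number} always exists, since $\kappa\alpha$
may be taken to be a high quantile of $\norm Z$. For isotropic rows it is
bounded in terms of $\alpha$ and $\beta$. We prove that order
$(1+w_x^2)\log\kappa$ measurements suffice for exact recovery, and that no
decoder can avoid the logarithm. So the isotropic counterexamples do not
obstruct recovery. Unrestricted anisotropy does obstruct it, and can force
order $p$ measurements at bounded width.

The main difficulty is exactness. Testing the points of a net against the data
is classical \cite{birge}, and refining nets scale by scale is also known
\cite{neykov}. Each scale fails with probability about $e^{-cn}$, so a union
bound reaches accuracy $\exp(-e^{cn})$ and no further. A term of this form
appears in Mendelson's local-entropy bound \cite{mendelson}. We show that this
barrier cannot be removed when $K$ is a norm ball of unknown radius. When $K$
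is known, we remove it by preferring, at each scale, the candidate at which
$K$ looks sharpest. Apart from a bounded number of scales, every candidate
that can beat $x$ is then close to one of finitely many low-dimensional affine
subspaces through $x$, and the errors are summable over all scales.

\paragraph{Status and scope.}
For sparse vectors, Lecu\'e and Mendelson \cite{lm} showed that $\ell_0$
minimization succeeds under a small-ball condition. That argument uses the
linear structure of sparsity. For general convex classes, Bartl and Mendelson
\cite{bm} obtain Gaussian error rates under heavy tails. They assume
$L_4$--$L_2$ equivalence and a distance oracle, and their complexity is
computed from $K-K$. For a full-dimensional $K$, their error bound is
therefore positive until $n$ has order $p$. Our bound depends on the tangent
cone at the signal, assumes no moments, and gives zero error.

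Two ideas are borrowed from other areas. The use of a bounded monotone
quantity together with cone splitting comes from the quantitative
stratification of Cheeger and Naber \cite{cn}, whose constants depend on the
ambient dimension. The passage from \eqref{eq:ub} to a second-moment bound is
an instance of Nikishin--Maurey factorization \cite{maurey}. Our results
concern sample size, and the exact decoder is not efficient.

\section{The question and its uniform interpretation}

Unmarked norms are Euclidean, $B(z,r)$ is a closed ball, and $C,c$ denote
positive absolute constants. We set $w_x=0$ if $T_x=\{0\}$. Call $Z$
\emph{$(\alpha,\beta,\kappa)$-regular} if it satisfies \eqref{eq:sb} and
\eqref{eq:ub}. A \emph{decoder} maps $n$ pairs in $\R^p\times\R$ to a point of
$\R^p$. In the lower bounds it may be randomized.

\begin{theorem}[Exact recovery]
\label{thm:upper}
For every nonempty closed convex $K\subset\R^p$, every $n$, and every
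$(\alpha,\beta,\kappa)$, there is a decoder with the following property. Let
$Z_1,\dots,Z_n$ be independent copies of an $(\alpha,\beta,\kappa)$-regular
vector, and let $x\in K$ satisfy
\begin{equation}
  n\ge\frac C\beta\,(1+w_x^2)\log\frac\kappa\beta.
  \label{eq:n}
\end{equation}
Then, with probability at least $1-e^{-c\beta n}$:
\begin{enumerate}[(i)]
\item the decoder returns exactly $x$ from the data
$(Z_i,\ip{Z_i}{x})_{i\le n}$;
\item for every $\eta\ge0$ and all data $(\widetilde Z_i,y_i)_{i\le n}$ such
that $\widetilde Z_i=Z_i$ and $\abs{y_i-\ip{Z_i}{x}}\le\eta$ for all but
$\beta n/16$ indices, its output satisfies $\norm{\hat x-x}\le38\eta/\alpha$.
\end{enumerate}
\end{theorem}

The decoder is not given $w_x$, $\eta$, or the law of $Z$. For the lower bound
we allow it to know the law.

\begin{definition}[Minimax sample size]
Let $n_\beta(p,k,\kappa)$ be the least $n$ with the following property. For
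every closed convex $K\subset\R^p$ and every $(1,\beta,\kappa)$-regular law,
some decoder recovers each $x\in K$ with $w_x^2\le k$ from $n$ noiseless
measurements, with probability at least $3/4$.
\end{definition}

\begin{theorem}[The logarithmic law]
\label{thm:law}
There is an absolute $\beta_0>0$ such that, for each $\beta\le\beta_0$, there
are constants $k_0(\beta)$ and $C(\beta)$ with
\[
  c\min\{p,k\log\kappa\}\le n_\beta(p,k,\kappa)
  \le C(\beta)\min\{p,k\log\kappa\}
\]
whenever $k_0(\beta)\le k\le\min\{p,\kappa\}$. In particular, under
\eqref{eq:sb} alone, every decoder may need order $p$ measurements for signals
of bounded width.
\end{theorem}

For a convex function $f$, the \emph{descent cone} at $x$ is the tangent cone
at $x$ of $\{f\le f(x)\}$. With Gaussian rows the value $f(x)$ need not be
known, because one can minimize $f$ subject to the data. For general rows this
value is essential.

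\begin{theorem}[The radius cannot be withheld]
\label{thm:norm}
For every $n$ and $\varepsilon>0$, there are a dimension $p$, a polyhedral
norm $f$ on $\R^p$, a finite set of signals, and a centered isotropic
$(\frac12,\frac1{12},40)$-regular design with independent coordinates, such
that:
\begin{enumerate}[(i)]
\item the descent cone of $f$ at each signal has width less than $15$;
\item every decoder that is given $n$ noiseless measurements recovers some
signal with probability at most $\varepsilon$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:upper}, an absolute constant number of measurements
suffices in these examples once $f(x)$ is revealed. Without $f(x)$, the
following accuracy is still available.

\begin{corollary}[Unknown level]
\label{cor:level}
For every convex $f:\R^p\to\R$, every $n$, and every $(\alpha,\beta,\kappa)$,
there is a decoder with the following property. If the rows are
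$(\alpha,\beta,\kappa)$-regular and \eqref{eq:n} holds for the width of the
descent cone of $f$ at $x$, then noiseless data give
$\norm{\hat x-x}\le\exp(-e^{c\beta n})\norm x$ with probability at least
$1-e^{-c\beta n}$.
\end{corollary}

\section{Construction}

\subsection{The decoder}
\label{sec:decoder}

Dividing the data by $\alpha$, we assume $\alpha=1$. For a nonempty closed
convex set $L$, let $\Pi_L$ be the nearest-point map, and define
\[
  \varphi_L(g):=\max_{v\in L}\bigl(2\ip gv-\norm v^2\bigr)
  =\norm g^2-\dist(g,L)^2,
  \qquad \Phi(L):=\E\varphi_L(g).
\]
For a cone $T$ we have $\varphi_T(g)=\norm{\Pi_Tg}^2$, so $\Phi(T)$ is the
statistical dimension of $T$. With a large absolute constant $C_0$, set
\begin{equation}
  k:=\Bigl\lfloor\frac{\beta n}{C_0\log(\kappa/\beta)}\Bigr\rfloor,
  \quad M:=\frac{100\kappa}{\sqrt\beta},
  \quad D:=25M,
  \quad r_j:=\frac{2^{-j}}D\quad(j\in\mathbb Z).
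  \label{eq:parameters}
\end{equation}
We may assume $k\ge1$. Define the set of sharp points and the score at scale
$j$ by
\[
  F:=\{x\in K:\Phi(T_x)\le k\},
  \qquad W_j(a):=\Phi\bigl(2^j\sqrt k\,(K-a)\bigr).
\]
The score is continuous in $a$. It is small when $K$ looks narrow from $a$ at
distance $2^{-j}$.

For each $j$, choose a maximal $(r_j/2)$-separated subset of $F$. Replace each
of its points $z$ by a minimizer of $W_j$ on $K\cap B(z,r_j/2)$, and call the
resulting locally finite set $N_j$. By construction,
\begin{equation}
  \text{each $x\in F$ has a point $a\in N_j$ with }
  \norm{a-x}\le r_j\text{ and }W_j(a)\le W_j(x).
  \label{eq:net}
\end{equation}

Given the data, let $\rho(a)$ be the least $t\ge0$ such that at most
$\beta n/2$ of the residuals $\abs{y_i-\ip{\widetilde Z_i}{a}}$ exceed $t$.
Fix $x_0\in K$ in advance. The decoder proceeds as follows.
\begin{enumerate}[(1)]
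\item If $\rho(x_0)=0$, return $x_0$. Otherwise choose $j_0$ with
$\rho(x_0)\le Mr_{j_0}<2\rho(x_0)$, and set $\hat x_{j_0}:=x_0$.
\item For $j>j_0$, call $a\in N_j$ \emph{admissible} if
$\norm{a-\hat x_{j-1}}\le13Mr_j$ and $\rho(a)\le3Mr_j$. Let $\hat x_j$ be an
admissible point with the smallest score $W_j$, breaking ties by a fixed
enumeration. If there is none, set $\hat x_j:=\hat x_{j-1}$.
\item Return $\hat x:=\lim_j\hat x_j$.
\end{enumerate}
The step lengths are summable, so for any data the limit exists and
\begin{equation}
  \norm{\hat x-\hat x_j}\le13Mr_j\qquad(j\ge j_0).
  \label{eq:tail}
\end{equation}

\subsection{A hard polytope}
\label{sec:polytope}

Fix integers $q,\ell\ge1$ and put $d:=3q\ell$. For
$t\in\{0,\dots,2^\ell-1\}$, let $b(t)\in\{0,1\}^{3\ell}$ list the $\ell$
binary digits of $t$ and the $2\ell$ binary digits of $t^2$. Let
$P:\R^{3\ell}\to\R^2$ be the linear map that evaluates the two expansions, so
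that $Pb(t)=(t,t^2)$. Put
\[
  S_0v:=(Pv,\lambda v),\qquad\lambda:=\frac{2^{-\ell-1}}{3\ell}.
\]
Let $S$ act on $\R^d$ by applying $S_0$ to each of $q$ blocks. Then
\begin{equation}
  \lambda\norm v\le\norm{Sv}\le4^\ell\norm v.
  \label{eq:S}
\end{equation}

There are $2^{d/3}$ words $(b(t_1),\dots,b(t_q))$. Let $H$ be the matrix of
Lemma~\ref{lem:expander} below, and let $\mathcal B$ be a largest set of words
with a common image under $H$. Fix $b_0\in\mathcal B$. The signals are the
points $S(b-b_0)$ with $b\in\mathcal B$, and $K$ is their convex hull. They
lie in $V:=S(\ker H)$, which we identify isometrically with a subspace of
$\R^p$ for any $p\ge d$.

Let $I$ be uniform on $\{1,\dots,d\}$, let $\sigma$ be a random sign, and let
$G$ be standard Gaussian on $V^\perp$, all independent. Define $Y\in V$ and
the row $Z$ by
\begin{equation}
  \ip{Y}{Sv}=2d\,4^\ell\sigma v_I\quad(v\in\ker H),
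  \qquad Z:=\sqrt2\,(Y+G).
  \label{eq:hardrow}
\end{equation}
The parabola makes every signal a sharp vertex of $K$, while a measurement
reveals only one digit.

\subsection{A hard norm}
\label{sec:hardnorm}

This construction starts from the nearly parallel rays of \cite{zhao} and from
spiky coordinates as in \cite{lm}. We place each ray at a different scale.
Let $m\ge2$ and $\delta:=1/\sqrt{\log(2m)}$. Write vectors in $\R^{m+2}$ as
$(s,t,v)\in\R\times\R\times\R^m$. To each $b\in\{0,1\}^m$ attach the pair
\[
  \sum_{l=1}^mb_l5^{-l}(1,\delta e_l)\in\R\times\R^m.
\]
List these pairs as $(t_i,v_i)$, $1\le i\le N:=2^m$, with $t_i$ increasing.
Let $\Delta$ be the smallest gap between the $t_i$. Looking at the first digit
where two strings differ gives
\begin{equation}
  0\le t_i\le\tfrac14,\qquad\Delta>0,\qquad
  \norm{v_i-v_j}_1\le2\delta\abs{t_i-t_j}.
  \label{eq:cantor}
\end{equation}
Set
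\[
  Q:=1+2/\Delta,\qquad\gamma:=Q^{-N},\qquad
  a_i:=1-\tfrac12Q^{i-N-1},\qquad z_i:=(1,\gamma t_i,\gamma v_i).
\]
The signals are $z_1,\dots,z_N$. The atoms $\pm a_iz_i$ and
$\pm(0,\gamma/4,0)$ span $\R^{m+2}$. Let $f$ be the norm whose unit ball is
their convex hull.

The row $Z$ has independent symmetric coordinates. The first two are random
signs. Each remaining coordinate has modulus $1/\delta$ with probability
$\delta^2/2$, and modulus $(2-\delta^2)^{-1/2}$ otherwise.

\section{Proofs}

\subsection{Gaussian projections onto convex sets}

We use three published facts about a closed convex cone $T$ of width $w$.
\begin{enumerate}[(F1)]
\item We have $w^2\le\Phi(T)\le w^2+1$. Statistical dimension is monotone
under inclusion, additive over products, and independent of the ambient space
\cite{almt}.
\item The variable $\norm{\Pi_Tg}^2$ is a mixture of $\chi^2_\nu$ variables,
where the random integer $\nu\ge0$ has mean $\Phi(T)$ \cite{mt}.
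\item If $G$ is a standard Gaussian matrix with $m$ rows, then
$\norm{Gu}\ge(\sqrt{m-1}-w-t)\norm u$ for all $u\in T$, with probability at
least $1-e^{-t^2/2}$ \cite{gordon,tropp}.
\end{enumerate}
For closed convex $L$, both $\Pi_L$ and $\mathrm{id}-\Pi_L$ are
$1$-Lipschitz. The Jacobian $\nabla\Pi_L$ exists almost everywhere, is
symmetric, and lies between $0$ and the identity. If $L\subset L'$, the
obtuse-angle property of $\Pi_{L'}$ gives
\begin{equation}
  \norm{\Pi_{L'}g-\Pi_Lg}^2\le\varphi_{L'}(g)-\varphi_L(g).
  \label{eq:nested}
\end{equation}
In particular, if $0\in L\subset T$ and $T$ is a cone, then
\begin{equation}
  \norm{\Pi_Lg}^2\le\varphi_L(g)\le\norm{\Pi_Tg}^2.
  \label{eq:dominate}
\end{equation}
The first inequality needs only $0\in L$. Finally, for measurable
$0\le\psi\le1$,
\begin{equation}
  \bigl(\E\psi(g)\bigr)^2\le e^{\norm h^2}\,\E\psi(g+h).
  \label{eq:shift}
\end{equation}
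This is Cauchy--Schwarz applied to
$\E\psi(g)=\E[\psi(g+h)e^{-\ip gh-\norm h^2/2}]$.

\begin{lemma}[Packing sharp points]
\label{lem:packing}
For $t\ge1$, an $r$-separated subset of $F\cap B(z,tr)$ has at most
$2(9t)^{36k}$ points.
\end{lemma}

\begin{proof}
Let $G$ be Gaussian with $m=36k$ rows, and fix a point $x$ of the subset. By
(F1) and (F3), with probability at least $3/4$ we have
$\norm{Gu}\ge\frac12\sqrt m\norm u$ on $T_x$. By Markov's inequality,
$\norm{G(x-z)}\le2\sqrt m\,tr$ with probability at least $3/4$. Hence some $G$
has both properties for at least half of the points. The difference of two
such points lies in the tangent cone of one of them. Their images are
therefore $\frac12\sqrt m\,r$-separated in a ball of radius $2\sqrt m\,tr$ in
$\R^m$. By volume there are at most $(8t+1)^m$ images.
\end{proof}

Applying the lemma to the centers used to define $N_j$ gives
\begin{equation}
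  \abs{N_j\cap B(x,2^{-j})}\le2(27D)^{36k}\qquad\text{for all }x,j.
  \label{eq:count}
\end{equation}

\subsection{A dimension-free stratification}

Fix $x\in F$. Its \emph{competitors} at scale $j$ form the set
\[
  \cC_j:=\{a\in K\cap B(x,2^{-j}):W_j(a)\le W_j(x)\}.
\]
The next result is purely geometric and holds for every integer $k\ge1$.

\begin{theorem}[Stratification]
\label{thm:strat}
Let $0<\varepsilon<1$. There are a family $\cE$ of subspaces of dimension at
most $2k$ and a set $J_0\subset\mathbb Z$, each of cardinality at most
$(2^k/\varepsilon)^C$, such that the numbers
\[
  d_j:=\sup_{a\in\cC_j}\ \min_{E\in\cE}\dist\bigl(2^j(a-x),E\bigr)
\]
satisfy:
\begin{enumerate}[(i)]
\item $d_j\le\varepsilon$ for $j\notin J_0$;
\item for every $0<t\le1$, at most $(4k/t)^{40k}$ integers $j$ have $d_j>t$.
\end{enumerate}
\end{theorem}

For the proof, translate so that $x=0$, and write
\[
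  T:=T_x,\qquad L_j:=2^j\sqrt k\,K,\qquad\omega_j:=\Phi(L_j).
\]
Since $0\in L_j\subset L_{j+1}\subset T$, the sequence $\omega_j$ is
nondecreasing and lies in $[0,k]$. To $a\in\cC_j$ we attach $v:=2^ja$ and
$u:=\sqrt k\,v$. Then
\begin{equation}
  \norm v\le1,\qquad u\in L_j,\qquad\Phi(L_j-u)\le\omega_j.
  \label{eq:competitor}
\end{equation}
We first show that, at most scales, $L_j$ is nearly invariant under
translation by $u$.

\begin{lemma}[Splitting]
\label{lem:split}
Let $0<\theta\le1$. For all but $(50/\theta)^2$ integers $j$, every competitor
at scale $j$ satisfies
\begin{equation}
  \E\norm{\Pi_{L_j}(g+u)-u-\Pi_{L_j}g}^2\le\theta k.
  \label{eq:split}
\end{equation}
\end{lemma}

\begin{proof}
Choose an integer $s$ with $\tau:=2^{-s}\in(\theta/50,\theta/25]$. Since
$\sum_j(\omega_j-\omega_{j-s})\le sk$, at most $s/\tau\le\tau^{-2}$ integers
have $\omega_j-\omega_{j-s}>\tau k$. Fix any other $j$ and a competitor. Put
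$L:=L_j$ and $L':=L-(1-\tau)u$. By convexity, both sets contain
$\tau L=L_{j-s}$, and hence contain $0$.

The point $\Pi_{L'}g-\tau u$ belongs to $L-u$. Using it in the definition of
$\varphi_{L-u}$, together with \eqref{eq:dominate} and
\eqref{eq:competitor}, gives
\[
  k\ge\omega_j\ge\Phi(L-u)\ge\Phi(L')-2\tau\sqrt{k\,\Phi(L')}-\tau^2k.
\]
This forces $\Phi(L')\le4k$. Substituting back,
\[
  \Phi(L')\le\omega_j+5\tau k\le\Phi(\tau L)+6\tau k.
\]
By \eqref{eq:nested}, the Gaussian $L_2$ distances from $\Pi_{\tau L}$ to
$\Pi_{L'}$ and to $\Pi_L$ are at most $\sqrt{6\tau k}$ and $\sqrt{\tau k}$.
Also, $\Pi_{L-h}g=\Pi_L(g+h)-h$ is $1$-Lipschitz in $h$, so
$\norm{\Pi_{L-u}g-\Pi_{L'}g}\le\tau\sqrt k$. The three bounds sum to at most
$5\sqrt{\tau k}\le\sqrt{\theta k}$.
\end{proof}

For a closed convex set with $0\in L\subset T$, Gaussian integration by parts
gives
\[
  H_L:=\E\bigl[(\Pi_Lg)g^\top\bigr]=\E\nabla\Pi_L(g).
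\]
Thus $0\preceq H_L\preceq I_p$. Let $E_L$ be the span of the eigenvectors of
$H_L$ with eigenvalue at least $1/2$.

\begin{lemma}[Spectral subspaces]
\label{lem:spectral}
Let $0\in L\subset L'\subset T$ be closed convex sets. Then:
\begin{enumerate}[(a)]
\item $\dim E_L\le2k$, and $\dist(v,E_L)^2\le2\ip{v}{(I_p-H_L)v}$ for all $v$;
\item $\norm{H_{L'}-H_L}_{\mathrm{op}}^2\le\Phi(L')-\Phi(L)$;
\item $\dist(v,E_T)^2\le4\sqrt k\,\dist(-v,T)$ for $v\in T$ with
$\norm v\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:dominate},
$\tr H_L=\frac12\E[\varphi_L(g)+\norm{\Pi_Lg}^2]\le k$. Part (a) follows by
diagonalizing $H_L$. Part (b) follows from Cauchy--Schwarz and
\eqref{eq:nested}.

For (c), let $g^\circ:=g-\Pi_Tg$, which lies in the polar cone of $T$. Put
$e:=-v-\Pi_T(-v)$, so that $\norm e=\dist(-v,T)$. Both $v$ and $\Pi_T(-v)$ lie
in $T$. Therefore
\[
  0\le\ip{-v}{g^\circ}\le\ip{e}{g^\circ}.
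\]
The right side has $L_2$ norm at most $(1+\sqrt k)\norm e$. Hence
\[
  \ip{v}{(I_p-H_T)v}=\E\ip{v}{g^\circ}\ip vg\le2\sqrt k\norm e,
\]
and (a) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strat}]
Partition $[0,k]$ into at most $17k/\varepsilon^4$ intervals of length at most
$\varepsilon^4/16$. For each interval containing some $\omega_i$, choose one
such $i$ and put $E_{L_i}$ in $\cE$. Add $E_T$ as well. Let $J_0$ be the
exceptional set in Lemma~\ref{lem:split} for
$\theta:=e^{-2k}\varepsilon^8/256$. The bounds on dimension and cardinality
follow.

\emph{Part (i).} Take $j\notin J_0$ and a competitor, and write $L=L_j$. The
function $\psi(y):=\ip{v}{(I_p-\nabla\Pi_L(y))v}$ takes values in $[0,1]$. By
\eqref{eq:split},
\[
  \int_0^1\E\psi(g+tu)\,dt
  =\frac1{\sqrt k}\ip{v}{u-\E\Pi_L(g+u)+\E\Pi_Lg}\le\sqrt\theta.
\]
Since $\norm{tu}^2\le k$, inequality \eqref{eq:shift} yields
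\[
  \ip{v}{(I_p-H_L)v}=\E\psi(g)\le e^{k/2}\theta^{1/4}=\varepsilon^2/4.
\]
Let $i$ be the index chosen for the interval containing $\omega_j$. The sets
$L_i$ and $L$ are nested, so Lemma~\ref{lem:spectral}(b) gives
$\norm{H_{L_i}-H_L}_{\mathrm{op}}\le\varepsilon^2/4$. By
Lemma~\ref{lem:spectral}(a), $\dist(v,E_{L_i})\le\varepsilon$.

\emph{Part (ii).} Suppose $d_j>t$, and again write $L=L_j$. Some competitor
has $\dist(v,E_T)>t$. By Lemma~\ref{lem:spectral}(c),
\[
  \dist(-u,T)\ge s\sqrt k,\qquad s:=\frac{t^2}{4\sqrt k}.
\]
Because $\Pi_Lg\in T$, it follows that $\norm{u+\Pi_Lg}\ge s\sqrt k$ for every
$g$.

In (F2), we have $\nu\le2k$ with probability at least $1/2$. Thus
\[
  \Pp\bigl(\norm{\Pi_Tg}\le s\sqrt k/2\bigr)
  \ge\tfrac12\,\Pp\bigl(\abs{g_1}\le s/\sqrt8\bigr)^{2k}
  \ge\tfrac12(s/4)^{2k}.
\]
By \eqref{eq:dominate} and \eqref{eq:shift}, the event
$\norm{\Pi_L(g+u)}\le s\sqrt k/2$ has probability at least
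$\frac14e^{-k}(s/4)^{4k}$. On this event the norm in \eqref{eq:split} is at
least $s\sqrt k/2$. The left side of \eqref{eq:split} is therefore at least
\[
  ke^{-k}(s/4)^{4k+2}>k(s/4)^{7k}.
\]
So $j$ is exceptional in Lemma~\ref{lem:split} for $\theta=(s/4)^{7k}$. The
number of such $j$ is at most
\[
  2500(4/s)^{14k}\le(4/s)^{20k}\le(4k/t)^{40k}.\qedhere
\]
\end{proof}

We need the following consequence for the nets.

\begin{lemma}[Summable remainders]
\label{lem:summable}
For $x\in F$ there is a family $\cE'$ of at most $D^{Ck}$ subspaces, each of
dimension at most $2k$, with the following properties. One member contains
$x_0-x$. Every $a\in N_j\cap\cC_j$ has a decomposition $a-x=e_{j,a}+b_{j,a}$
in which $e_{j,a}$ lies in a member of $\cE'$,
$\norm{e_{j,a}}\le\norm{a-x}$, and
\[
  \sum_{j\in\mathbb Z}\ \sum_{a\in N_j\cap\cC_j}
  \bigl(\norm{b_{j,a}}/r_j\bigr)^{160k}\le1.
\]
\end{lemma}

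\begin{proof}
Apply Theorem~\ref{thm:strat} with $\varepsilon:=1/(24kD^3)$. Enlarge $\cE$ by
the span of $x_0-x$, and by the span of each $a-x$ with $j\in J_0$ and
$a\in N_j\cap\cC_j$. By \eqref{eq:count}, the resulting family has at most
$D^{Ck}$ members. Let $e_{j,a}$ be the orthogonal projection of $a-x$ onto a
nearest member. Then $b_{j,a}=0$ for $j\in J_0$, and
$\norm{b_{j,a}}/r_j\le Dd_j$ otherwise.

By part (ii) of the theorem, the $i$th largest $d_j$ is at most
$4k\,i^{-1/(40k)}$. Hence $\sum_jd_j^{80k}\le2(4k)^{80k}$. Part (i) then gives
$\sum_{j\notin J_0}d_j^{160k}\le2(4k\varepsilon)^{80k}$. The sum in the lemma
is at most
\[
  2(27D)^{36k}\cdot D^{160k}\cdot2(6D^3)^{-80k}\le1.\qedhere
\]
\end{proof}

\subsection{One sample for all scales}

To use Lemma~\ref{lem:summable}, we need short vectors to produce large
measurements only rarely. Condition \eqref{eq:ub} gives no tail decay. In a
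Euclidean space, however, it yields a second moment after a small part of the
distribution is discarded.

\begin{lemma}[A Nikishin--Maurey bound]
\label{lem:nikishin}
If $Z$ is $(1,\beta,\kappa)$-regular, then on an extended probability space
there is a variable $\xi\in\{0,1\}$ with $\Pp(\xi=0)\le\beta/16$ such that
$Z':=\xi Z$ satisfies
\[
  \E\ip{Z'}{v}^2\le64\kappa^2\norm v^2\qquad\text{for all }v.
\]
\end{lemma}

\begin{proof}
Let $\Sigma\succeq0$ have trace one, and put $v:=\Sigma^{1/2}g$. If
$z^\top\Sigma z>64\kappa^2$, then $\abs{\ip zv}>4\kappa$ with probability at
least $\Pp(\abs{g_1}>1/2)>0.617$. Also, $\norm v\le4$ with probability at
least $15/16$. Thus $\abs{\ip zv}>\kappa\norm v$ with probability at least
$0.55$. Fubini's theorem and \eqref{eq:ub} give
\[
  0.55\,\Pp(Z^\top\Sigma Z>64\kappa^2)\le\beta/32.
\]
Choose $R$ with $\Pp(\norm Z>R)\le\beta/320$. Let $\Theta$ be the set of
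measurable $\psi:\R^p\to[0,1]$ that vanish outside $B(0,R)$ and satisfy
$\E\psi(Z)\ge1-\beta/16$. This set is convex and weak-$*$ compact in
$L_\infty$ of the law of $Z$.

For each $\Sigma$, the indicator of
$B(0,R)\cap\{z:z^\top\Sigma z\le64\kappa^2\}$ belongs to $\Theta$ and satisfies
$\E[\psi(Z)Z^\top\Sigma Z]\le64\kappa^2$. This expectation is linear and
continuous in each of $\psi$ and $\Sigma$. By the minimax theorem, a single
$\psi\in\Theta$ satisfies the bound for all $\Sigma$. Given $Z$, let $\xi$ be
Bernoulli with mean $\psi(Z)$.
\end{proof}

Attach such variables $\xi_i$ to the rows independently, and put
$Z_i':=\xi_iZ_i$. They are used only in the analysis.

\begin{lemma}[The good event]
\label{lem:good}
There is an absolute $c_0>0$ with the following property. Put $s:=\beta n/16$.
Let $\cE'$ be a family of at most $e^{c_0\beta n}$ subspaces, each of
dimension at most $c_0\beta n/\log(2/\beta)$. Let $(h_l)$ be a countable
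family of vectors with $\sum_l\norm{h_l}^{2s}\le1$. With probability at least
$1-3e^{-c_0\beta n}$:
\begin{enumerate}[(a)]
\item $\xi_i=0$ for at most $2s$ indices;
\item for every $e\in\bigcup\cE'$, at least $14s$ indices have
$\abs{\ip{Z_i'}e}\ge\norm e$, and at most $s$ have
$\abs{\ip{Z_i'}e}>M\norm e$;
\item for every $l$, at most $s$ indices have $\abs{\ip{Z_i'}{h_l}}>M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Chernoff's bound. For (b) we use the relative approximation
theorem \cite{lls,hs}. It states that, for a class of VC dimension $d$ and
$n\ge C\beta^{-1}(d\log(2/\beta)+t)$, with probability at least $1-e^{-t}$
every set $U$ in the class has empirical measure within
$\frac1{32}\max\{\Pp(U),\beta\}$ of $\Pp(U)$.

For $e$ ranging over a subspace $E$, the sets in (b) are unions of two
half-spaces with normals in $E$. They form a class of VC dimension at most
$C\dim E$. The first set has probability at least $15\beta/16$. By
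Lemma~\ref{lem:nikishin}, the second has probability at most
$64\kappa^2/M^2=0.0064\beta$. Take $t=2c_0\beta n$ and a union bound over
$\cE'$.

The count in (c) is binomial with mean $\mu\le0.0064\beta n\norm{h_l}^2$. It
exceeds $s$ with probability at most
$(\mathrm e\mu/s)^s\le\exp(-s)\norm{h_l}^{2s}$. Now sum over $l$.
\end{proof}

\subsection{Completion of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $C=2C_0$ in \eqref{eq:n}. Then $k\ge1+w_x^2$, so $x\in F$ by (F1). Apply
Lemma~\ref{lem:good} to the family $\cE'$ of Lemma~\ref{lem:summable} and to
the vectors $b_{j,a}/r_j$. Its hypotheses hold when $C_0$ is large, because
$\log D$ is at most an absolute multiple of $\log(\kappa/\beta)$ and
$2s\ge160k$. We work on the resulting event and prove (ii), which contains
(i).

Call an index \emph{clean} if it is uncorrupted and has $\xi_i=1$. At most
$3s$ indices are not clean. We claim that every $a\in N_j\cap\cC_j$ satisfies
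\begin{equation}
  \rho(a)\le M\norm{a-x}+Mr_j+\eta,
  \qquad
  \norm{a-x}\le\rho(a)+2Mr_j+\eta.
  \label{eq:residual}
\end{equation}
Write $a-x=e+b$ as in Lemma~\ref{lem:summable}, and note that
$\norm b\le r_j$. Outside a set of at most $3s+s+s<8s=\beta n/2$ indices, the
residual is at most $M\norm e+Mr_j+\eta$. This proves the first bound.

For the second, at least $14s$ indices have $\abs{\ip{Z_i'}e}\ge\norm e$.
Remove those that are not clean, those with $\abs{\ip{Z_i'}b}>Mr_j$, and those
with residual above $\rho(a)$. At most $3s+s+8s$ indices are removed. Any
remaining index gives $\norm e\le\rho(a)+Mr_j+\eta$, which proves the claim.
The same argument with $b=0$ gives
\begin{equation}
  \rho(x_0)\le M\norm{x_0-x}+\eta,
  \qquad\norm{x_0-x}\le\rho(x_0)+\eta.
  \label{eq:start}
\end{equation}

If $\rho(x_0)=0$, the error is at most $\eta$. If $\eta>Mr_{j_0}$, then
\eqref{eq:tail} and \eqref{eq:start} bound it by $15\eta$. In the remaining
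case we show by induction that
\begin{equation}
  \norm{\hat x_j-x}\le6Mr_j
  \qquad\text{for all $j\ge j_0$ with }\eta\le Mr_j.
  \label{eq:induction}
\end{equation}
The case $j=j_0$ follows from \eqref{eq:start}. For $j>j_0$, let $a$ be the
point in \eqref{eq:net}. It belongs to $\cC_j$, so $\rho(a)\le3Mr_j$ by
\eqref{eq:residual}. Also
$\norm{a-\hat x_{j-1}}\le r_j+12Mr_j\le13Mr_j$. Thus $a$ is admissible, and
the selected point satisfies
\[
  W_j(\hat x_j)\le W_j(a)\le W_j(x),
  \qquad\norm{\hat x_j-x}\le25Mr_j=2^{-j}.
\]
Hence $\hat x_j\in N_j\cap\cC_j$. Since $\rho(\hat x_j)\le3Mr_j$, the second
bound in \eqref{eq:residual} proves \eqref{eq:induction}.

If $\eta=0$, letting $j\to\infty$ gives $\hat x=x$. Otherwise take the last
$j$ with $\eta\le Mr_j$. By \eqref{eq:tail}, the error is at most
$19Mr_j\le38\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:level}]
Now let $F$ be the set of points whose descent cone has statistical dimension
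at most $k$. The difference of any two points, taken in a suitable order, lies
in the descent cone of one of them. So Lemma~\ref{lem:packing} still holds.
Run the decoder with $x_0=0$, with $W_j\equiv0$, and with $N_j$ a maximal
$r_j$-separated subset of $F$. We may assume $x\ne0$.

Let $j_1$ be the first index with $r_{j_1}<2\norm x$, and put
$J:=\lceil e^{c_0\beta n/2}\rceil$. Apply Lemma~\ref{lem:good} to the span of
$x$ and to the spans of the vectors $a-x$, where $a\in N_j\cap B(x,2^{-j})$
and $j_1\le j\le j_1+J$. By Lemma~\ref{lem:packing}, there are at most
$e^{c_0\beta n}$ of these. We obtain \eqref{eq:start}, which gives
$j_0\ge j_1$, and we obtain \eqref{eq:residual} at the listed scales.

The induction therefore reaches $j=\max\{j_0,j_1+J\}$. The error is at most
$19Mr_{j_1+J}\le38M2^{-J}\norm x$. Since $\log M\le\beta n$ and $\beta n$ is
large, the claim follows.
\end{proof}

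\subsection{The logarithmic lower bound}

\begin{lemma}[A spread kernel with few syndromes]
\label{lem:expander}
There are absolute constants $0<\beta_1\le0.3$ and $d_0$ such that, for
$d\ge d_0$, some matrix $H$ with $d$ columns has the following properties.
\begin{enumerate}[(a)]
\item The set $\{Hb:b\in\{0,1\}^d\}$ has at most $2^{d/6}$ elements.
\item Every $v\in\ker H$ has at least $\beta_1d$ coordinates of modulus at
least $\norm v_1/(2d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $s:=\lceil\beta_1d\rceil$. We use two facts from \cite{bgiks}. First,
there is a bipartite graph with $d$ left vertices of common degree
$r\le C\log(d/s)$ and $m=\lceil Cs\log(d/s)\rceil$ right vertices, in which
every left set $U$ with $\abs U\le2s$ has at least $\frac78r\abs U$ neighbors.
Second, the adjacency matrix $H$ of such a graph satisfies
$\norm{v_U}_1\le\frac13\norm v_1$ whenever $Hv=0$ and $\abs U\le s$.

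Taking $U$ to index the $s$ largest coordinates shows that the $s$th largest
has modulus at least $\frac23\norm v_1/d$. This proves (b). Each $Hb$ is a
nonnegative integer vector whose entries sum to at most $rd$. The number of
such vectors is $\binom{rd+m}m\le\exp(C's\log^2(d/s))$. This is at most
$2^{d/6}$ when $\beta_1$ is small and $d$ is large.
\end{proof}

\begin{lemma}[Properties of the hard polytope]
\label{lem:polytope}
Let $d\ge d_0$ and $\beta\le\beta_0:=\beta_1/2$. In the construction of
Section~\ref{sec:polytope}:
\begin{enumerate}[(a)]
\item every signal has $w_x^2\le6q$;
\item $Z$ is $(1,\beta,\kappa)$-regular if
$\kappa\ge168\cdot16^\ell\sqrt{q/\beta}$;
\item every decoder recovers some signal with probability at most
$2^{n-d/6}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $t$. Let $T^{(t)}$ be the cone of vectors
\[
  u=(u_1,u_2,u')=\sum_{t'\ne t}\mu_{t'}S_0\bigl(b(t')-b(t)\bigr),
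  \qquad\mu_{t'}\ge0.
\]
For such a vector,
\[
  \sum_{t'}\mu_{t'}\le\sum_{t'}\mu_{t'}(t'-t)^2=u_2-2tu_1
  \le2^{\ell+1}\norm u.
\]
Hence
$\norm{u'}\le\lambda\sqrt{3\ell}\sum_{t'}\mu_{t'}\le\norm u/\sqrt{3\ell}$.
Writing $g=(g_1,g_2,g')$, we get
\[
  \norm{\Pi_{T^{(t)}}g}=\sup_{u\in T^{(t)},\,\norm u\le1}\ip gu
  \le\norm{(g_1,g_2)}+\frac{\norm{g'}}{\sqrt{3\ell}}.
\]
Thus $\Phi(T^{(t)})\le6$. The tangent cone at a signal lies in a product of
$q$ such cones, so (F1) gives (a).

(b) By \eqref{eq:S}, \eqref{eq:hardrow}, and Lemma~\ref{lem:expander}(b),
every $u\in V$ satisfies
\[
  \Pp\bigl(\abs{\ip Yu}\ge\norm u\bigr)\ge\beta_1,\qquad
  \bigl(\E\ip Yu^2\bigr)^{1/2}\le\frac{2\sqrt d\,4^\ell}\lambda\norm u
  \le21\sqrt q\,16^\ell\norm u.
\]
The vector $G$ satisfies the same bounds on $V^\perp$. For any $u\in\R^p$,
one of its two components has norm at least $\norm u/\sqrt2$. Adding an
independent symmetric variable does not decrease the modulus with probability
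at least $1/2$. So \eqref{eq:sb} holds with $\alpha=1$ and probability
$\beta_1/2$. Chebyshev's inequality gives \eqref{eq:ub}.

(c) Lemma~\ref{lem:expander}(a) gives $\abs{\mathcal B}\ge2^{d/6}$, and
distinct words give distinct signals. Condition on the design and on the
decoder's randomness. As the signal varies, each measurement takes at most two
values. At most $2^n$ signals are therefore decoded correctly. Now average
over the signals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
The upper bound $C(\beta)k\log\kappa$ follows from Theorem~\ref{thm:upper}. By
\eqref{eq:sb}, a row falls outside any given proper subspace with probability
at least $\beta$. The expected number of rows needed to reach rank $p$ is thus
at most $p/\beta$, and $\lceil4p/\beta\rceil$ measurements also suffice.

For the lower bound, put
\[
  q:=\lfloor k/6\rfloor,\qquad
  \ell:=\Bigl\lfloor\min\Bigl\{\frac p{3q},\
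  \log_{16}\frac{\sqrt{\beta\kappa}}{168}\Bigr\}\Bigr\rfloor.
\]
If $k_0(\beta)$ is large and $k_0(\beta)\le k\le\min\{p,\kappa\}$, then
$\ell\ge1$, $d_0\le d\le p$, and $d\ge c\min\{p,k\log\kappa\}$. Since
$q\le\kappa$, the condition in Lemma~\ref{lem:polytope}(b) holds. By parts (a)
and (c) of that lemma, $n_\beta(p,k,\kappa)>d/6-1$.

For the last assertion, take $k=k_0(\beta)$ and $\kappa=e^p$.
\end{proof}

\subsection{The lower bound for an unknown radius}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
We use the construction of Section~\ref{sec:hardnorm}.

\emph{The design.} Each coordinate has mean zero, variance one, and modulus at
least $1/\sqrt2$. Given the moduli, $\ip Zu$ is a Rademacher sum with variance
at least $\norm u^2/2$. Its fourth moment is at most three times its squared
variance. The Paley--Zygmund inequality gives \eqref{eq:sb} with
$(\alpha,\beta)=(\frac12,\frac1{12})$. Chebyshev's inequality gives
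\eqref{eq:ub} with $\kappa=40$.

\emph{The widths.} Fix $j$ and put $R:=\frac12\gamma\Delta Q^{N+1-j}$, so that
$\gamma\le R\le1/8$. For $h=(s,t,v)$ define the linear maps
\[
  t'(h):=t-s\gamma t_j,\qquad v'(h):=v-s\gamma v_j,\qquad
  \Lambda(h):=-t'(h)-Rs.
\]
We claim that, whenever $h$ is another atom minus $a_jz_j$,
\begin{equation}
  \Lambda(h)>0\qquad\text{and}\qquad\norm{v'(h)}_1\le4\delta\Lambda(h).
  \label{eq:atoms}
\end{equation}
For the atom $a_iz_i$ with $i<j$, we have
$-t'(h)=a_i\gamma(t_j-t_i)\ge\gamma\Delta/2$ and
$Rs=R(a_i-a_j)\le\gamma\Delta/4$. Hence $\Lambda(h)\ge\frac12\abs{t'(h)}>0$,
while \eqref{eq:cantor} gives $\norm{v'(h)}_1\le2\delta\abs{t'(h)}$.

For every other atom, $\abs{t'(h)}\le\gamma/4$ and
$\norm{v'(h)}_1\le\delta\gamma/2$. Moreover $-Rs\ge\gamma/2$. For $a_iz_i$
with $i>j$ this follows from $-s\ge\frac12Q^{j-N-1}(Q-1)$, and for the
remaining atoms it follows from $-s\ge1/2$. Thus $\Lambda(h)\ge\gamma/4$,
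which proves \eqref{eq:atoms}.

The first inequality in \eqref{eq:atoms} shows that $a_jz_j$ is a vertex of
the unit ball. The descent cone of $f$ at $z_j$ is therefore generated by the
vectors $h$ above, and the second inequality holds on that whole cone. A unit
vector $(s,t,v)$ in the cone has $\Lambda\le2$, so $\norm v_1\le9\delta$. The
width is at most
\[
  \sqrt2+9\delta\,\E\max_{l\le m}\abs{g_l}
  \le\sqrt2+9\delta\sqrt{2\log(2m)}=10\sqrt2<15.
\]

\emph{Indistinguishability.} Let $\nu$ be the number of indices $l\le m$ with
$X(0,1,\delta e_l)=0$. Given the first two columns of $X$, these $m$ events
are independent, and each has probability $(\delta^2/4)^n$. For such an $l$,
changing the digit $b_l$ changes the signal and leaves the data unchanged. The
success probability of any decoder, averaged over the signals, is therefore at
most
\[
  \E2^{-\nu}\le\exp\Bigl(-\frac m{2(4\log(2m))^n}\Bigr).
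\]
For fixed $n$, this is less than $\varepsilon$ once $m$ is large.
\end{proof}

\section{Interpretation, limits, and possible extensions}

\subsection{Why a kernel direction need not be harmful}

A restricted-eigenvalue bound must exclude every direction in $T_x$. The
decoder only has to exclude net points at which $K$ looks at least as sharp as
it does at $x$. If $K$ is nearly a cone with apex $x$, a second point that is
equally sharp forces $K$ to be nearly invariant along the line joining the
two. A cone of statistical dimension $k$ has room for only $O(k)$ independent
lines of this kind. This is the content of Theorem~\ref{thm:strat}.

The argument compares points of a single convex set. When the radius is
unknown, candidates lie on different level sets. The construction of
Section~\ref{sec:hardnorm} uses this freedom to introduce a new direction at
every scale.

\subsection{Relation to the small-ball method}

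The small-ball method bounds restricted eigenvalues through a mean empirical
width \cite{tropp}. As Zhao \cite{zhao} explains, comparing that quantity with
Gaussian width requires upper control of the rows. For recovery, one upper
quantile of the marginals is enough, and it enters only through its logarithm.
Theorem~\ref{thm:law} shows that this much dependence on the upper tail
remains for every decoder.

\subsection{What the theorems do and do not settle}

\begin{enumerate}[(a)]
\item \emph{Range of sharpness.} The law is sharp for $\kappa\ge k$. For
bounded $\kappa$ the order $k$ cannot be improved either, as a subspace of
dimension $k$ shows. The intermediate range is not fully determined here, and
we do not claim that the dependence on $\beta$ is optimal.
\item \emph{A fixed signal.} As in the Gaussian theory of tangent cones, the
good event depends on $x$. It is uniform over noise and corruptions.
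\item \emph{Side information.} The decoder uses $K$ and bounds
$\alpha,\beta,\kappa$. Theorem~\ref{thm:norm} shows that knowing $K$ up to
dilation is not enough. We do not know whether $\alpha$ and $\kappa$ can be
withheld.
\item \emph{Computation.} The exact decoder takes a limit over infinitely many
scales. Appendix~\ref{app:algorithm} gives a finite algorithm for a prescribed
accuracy, at a cost exponential in $w_x^2\log\kappa$.
\end{enumerate}

\section{Conclusion}

Gaussian width controls exact recovery from small-ball designs, although it
does not control their restricted eigenvalues. Over a known convex set, the
minimax sample size has order $\min\{p,k\log\kappa\}$ in the range of
Theorem~\ref{thm:law}, and isotropic small-ball designs need only a constant
multiple of the Gaussian sample size. Recovery can fail for every decoder when
the anisotropy is unrestricted, or when the radius of the constraint is
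unknown.

\section{Disclosure}

This manuscript was produced by an AI system, starting from \cite{zhao}. It
has not been refereed.

\appendix
\section{Supplementary calculation: a finite algorithm}
\label{app:algorithm}

\begin{proposition}
Suppose the rows are $(\alpha,\beta,\kappa)$-regular and the data are
noiseless. Suppose we are given an integer $k\ge1+w_x^2$, a point $z_0$, and a
radius $R\ge\norm{z_0-x}$, and that $n\ge C\beta^{-1}k\log(\kappa/\beta)$. For
every integer $J\ge1$, a randomized algorithm using at most $nJ\kappa^{Ck}$
projections onto $K$ and evaluations of $\rho$ finds $x$ to within $2^{-J}R$,
with probability at least $1-Je^{-c\beta n}$.
\end{proposition}

\begin{proof}
Assume $\alpha=1$ and put $\ell:=\lceil\log_2(2\kappa)\rceil$. A \emph{trial}
from $z_0$ at radius $R$ computes
\[
  z_i:=\Pi_K(z_{i-1}+\sigma_ig^{(i)}),\qquad
  \sigma_i:=\frac{2^{-i}R}{2\sqrt k},\qquad1\le i\le\ell,
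\]
with independent standard Gaussian vectors $g^{(i)}$, and outputs $z_\ell$. By
\eqref{eq:dominate} and Markov's inequality,
$\norm{\Pi_K(x+\sigma_ig)-x}\le2^{-i}R$ with probability at least $3/4$. If
$\norm{z_{i-1}-x}\le2^{1-i}R=4\sqrt k\,\sigma_i$, then \eqref{eq:shift} gives
$\norm{z_i-x}\le2^{-i}R$ with conditional probability at least $e^{-17k}$. So
a trial ends within $R/(2\kappa)$ of $x$ with probability at least
$e^{-17k\ell}$.

Call $z$ \emph{typical} if $\norm{z-x}\le\rho(z)\le\kappa\norm{z-x}$. By
Chernoff's bound, a fixed $z$ is atypical with probability at most
$e^{-2c_1\beta n}$, for an absolute $c_1>0$. The output of a trial started at
$x$ is independent of the design. Hence, outside an event of probability
$Je^{-c_1\beta n}$, at each radius $2^{-j}R$ with $0\le j<J$ such a trial has
an atypical output with conditional probability at most $e^{-c_1\beta n}$.
Moving the starting point anywhere within the current radius shifts only
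$g^{(1)}$, by at most $4\sqrt k$. By \eqref{eq:shift}, the probability of an
atypical output is then at most $e^{8k-c_1\beta n/2}$.

In each round, run $\lceil\beta ne^{17k\ell}\rceil$ trials from the current
point, move to the output with the smallest $\rho$, and halve the radius. With
conditional probability at least $1-e^{-c\beta n}$, all outputs are typical
and one is within $R/(2\kappa)$ of $x$, where $R$ is the current radius. The
selected output $z$ then satisfies $\norm{z-x}\le\rho(z)\le R/2$. A union
bound over the $J$ rounds, with a smaller $c$, completes the proof.
\end{proof}

\end{document}
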